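# The Price of Overparameterization in Sparse Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (SparseIRM) was introduced to reconcile trainability with generalization under distributional shift. By searching over masks, it finds $K$ invariant features among $d$ from a number of samples logarithmic in $d$. We determine what remains of this benefit when features may act on one another. We keep the setting of two linear environments that differ only in their noise levels, so that the population problem is a linear system. First, we show that **overparameterization itself makes invariance intractable**. On models where exhaustive SparseIRM needs $\mathrm{poly}(K)\log d$ samples, every polynomial-time learner needs $\Omega(d)$ samples unless $\mathrm{NP}=\mathrm{RP}$, and $O(d)$ samples suffice. Second, we find the minimax sample size when no margin between masks is assumed. With $s=K\log(3d/K)$, it has order $d$, $s^{1/3}d^{2/3}$ or $\sqrt{sd}$, according to whether the covariance spectrum is unrestricted, bounded below, or bounded on both sides. Gradient training of a weighted, cross-fitted penalty under a sparsity budget attains these rates.

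## 1. Introduction

Invariant Risk Minimization (IRM) (Arjovsky et al., 2019) uses several environments to separate stable predictors from spurious ones. Zhou et al. (2022) argued that it faces a dilemma: large models are easier to train, but IRM fails once features outnumber samples. Their remedy, SparseIRM, keeps a feature budget throughout training. In a linear model, they showed that its global minimizer is correct once the sample size $n$ is logarithmic in $d$. Two questions remain.

- **Generalization.** Their spurious features depend only on the label and on private noise. How much overparameterization can sparsity withstand when features also depend on each other?
- **Trainability.** Their guarantee concerns the best of roughly $d^K$ masks. When that mask is correct, can it be found efficiently with $n\ll d$?

For ordinary regression both answers are favorable. If all small sets of features are well conditioned, the Lasso needs about $s=K\log(3d/K)$ samples (Bellec et al., 2018). Table 1 gives our answers for invariant learning under the same condition.

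| Eigenvalues of the full covariance | Minimax sample size | Separated models, exhaustive search | Separated models, polynomial time |
|---|---|---|---|
| Unrestricted | $\Theta(d)$ | $\mathrm{polylog}\,d$ | $\Theta(d)$ |
| Bounded below | $\Theta(s^{1/3}d^{2/3})$ | $\mathrm{polylog}\,d$ | $\tilde\Theta(d^{2/3})$ |
| Bounded on both sides | $\Theta(\sqrt{sd})$ | $\mathrm{polylog}\,d$ | $\tilde\Theta(\sqrt d)$ |

*Table 1. Samples needed for a small constant error. A model is separated if the SparseIRM objective prefers the invariant mask by a margin. The last two columns take $K\le(\log d)^C$, and the last assumes the randomized Exponential Time Hypothesis (ETH).*

Our contributions are the following.

- We prove a statistical lower bound for all learners, whatever their architecture (Theorem 1).
- We prove an exponential gap in sample size between exhaustive SparseIRM and all efficient learners (Theorem 2).
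- We give a trainable objective whose approximate stationary points all attain the minimax rate (Theorem 3).

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_*$ is the nuclear norm, and $\|v\|_\Gamma^2=v^\top\Gamma v$. We write $\circ$ for the entrywise product and identify masks with their supports. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constant $\kappa$ fixed below.

## 2. Related Work

### 2.1. Causality and Invariance

The invariance principle is due to Peters et al. (2016). Fan et al. (2024) obtained high-dimensional guarantees under a margin between feature sets, and Zhang et al. (2026) gave mixed-integer formulations. Gu et al. (2025) proved that invariance pursuit is NP-hard under unrestricted interventions, even with infinite data. Y. Zhou et al. (2026) obtained a computational gap from a black-box hypothesis on sparse recovery.

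Additive noise interventions are the standard tractable case (Rothenhäusler et al., 2019; Wang et al., 2024). Our hardness result concerns this case, and the hardness disappears once $n\ge Cd$. Our penalty uses the inner-product invariance of Rothenhäusler et al., whose high-dimensional bounds require a further cone condition.

### 2.2. Sparsity and Computation

Du and Banerjee (2025) repaired the analysis of SparseIRM and gave a hard-thresholding guarantee under their own assumptions. Theorem 2 shows that a margin and good conditioning alone cannot give an efficient method with logarithmic sample size.

Exact-cover reductions for sparse regression appear in Natarajan (1995) and Zhang et al. (2014). Gu et al. (2025) also use unique satisfiability. That extra samples can remove computational hardness was shown with cryptographic constructions by Decatur et al. (1999) and Servedio (2000). Our treatment of stationary points follows Loh and Wainwright (2015).

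### 2.3. Overparameterized Estimation

Wald et al. (2023) showed that interpolation can preclude invariance. Our lower bounds also cover learners that do not interpolate.

Sample splitting is classical for many instruments (Angrist and Krueger, 1995), and Schur et al. (2026) combine it with sparsity for a fixed number of regressors. Mikusheva and Sun (2022) found a square-root threshold for testing with many instruments. Our exponent $2/3$ parallels closeness testing of discrete distributions (Chan et al., 2014), and our weighting is inspired by the flattening of Diakonikolas and Kane (2016).

## 3. Investigating the Limits of Sparsity under Overparameterization

### 3.1. Preliminaries

**[Settings].** We observe $n$ independent samples from each environment $e\in\{1,2\}$ of
$$
y=\gamma^\top x+\epsilon,\qquad x=Bx+by+\alpha^e\circ\xi,\qquad x\in\mathbb R^d. \tag{1}
$$
The system is assumed invertible. The variables $\epsilon,\xi_1,\dots,\xi_d$ are independent and centered, and each $\xi_j$ has variance one. Only the positive vector $\alpha^e$ depends on $e$. The main change from Zhou et al. (2022) is the term $Bx$.

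The model is *acyclic* if its variables can be ordered so that each depends only on earlier ones. In that case $\gamma^\top x$ is the usual invariant predictor, with mask $\Phi_{inv}=\operatorname{supp}\gamma$.

Put $z=(x,y)$ and $a_\beta=(-\beta,1)$, and define
$$
\Gamma^e=\mathbb E^e zz^\top,\qquad \Gamma=\Gamma^1+\Gamma^2,\qquad \Delta=\Gamma^1-\Gamma^2,\qquad \mathcal R^e(\beta)=a_\beta^\top\Gamma^e a_\beta .
$$
Fix a constant $\kappa\ge50$ and parameters $0\le\ell\le1\le L\le\infty$.

**Assumption 1 (Small masks).** We have $\|\gamma\|_0\le K$ and $\|\gamma\|\le1$. The standardized noises have sub-Gaussian norm at most $\kappa$. In both environments $\min_\beta\mathcal R^e(\beta)\ge1/\kappa$, and
$$
\kappa^{-1}\|v\|^2\le v^\top\Gamma^ev\le\kappa\|v\|^2\quad\text{whenever }\|v\|_0\le K':=\lceil100\kappa^2\rceil K .
$$

**Assumption 2 (Full spectrum).** $(\ell/\kappa)I\preceq\Gamma^e\preceq\kappa LI$. This is vacuous when $\ell=0$ and $L=\infty$.

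Call feature $j$ *shifted* if
$$
|(\alpha_j^1)^2-(\alpha_j^2)^2|\ge\kappa^{-1}\big((\alpha_j^1)^2+(\alpha_j^2)^2\big).
$$
Let $\mathcal M$ be the class of models satisfying both assumptions in which every feature is shifted. In $\mathcal M$, the vector $\gamma$ is the unique solution of the linear system $\Delta a_\beta=0$ (Lemma 1). Let $\mathcal M^+\supset\mathcal M$ require a shift only for the spurious features, meaning those with $b_j\ne0$.

A learner may output any function $f$. Its error is
$$
\operatorname{Err}(f)=\sum_e\mathbb E^e\big(f(x)-\gamma^\top x\big)^2 .
$$
For linear $f$, this measures sensitivity to shift. Multiplying every $(\alpha^e_j)^2$ by $1+t$ raises the total risk by an amount of order $t\operatorname{Err}(f)$; see (7).

Let $C_1$ be a large constant and $L_n=\min\{L,d/n\}$. With the convention $1/0=\infty$, define
$$
\rho^2=\begin{cases}\dfrac sn\cdot\dfrac dn\cdot\dfrac{L_n}{\ell^2},&n<C_1d,\\[2mm] \dfrac sn,&n\ge C_1d,\end{cases}
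\qquad
n_*(t)=\min\Big\{d,\ \frac{\sqrt{t\,dL}}{\ell},\ \Big(\frac{t\,d^2}{\ell^2}\Big)^{1/3}\Big\}.
$$

### 3.2. The Statistical Limit

**Theorem 1.** *Let $s\le n\le d/C$. For every learner, there is a Gaussian model in $\mathcal M$ on which, with probability at least $1/2$,*
$$
\operatorname{Err}(\hat f)\ge c\min\{1,\rho^2\}.
$$
*Let $\rho_0^2=\rho^2K/s$. There is also an acyclic Gaussian model in $\mathcal M$ on which, with probability at least $1/2$,*
$$
\operatorname{Err}(\hat f)\ge c\min\{1,\rho_0^2\log(3+1/\rho_0)\}.
$$

Even with a bounded spectrum, invariance multiplies the sparse regression error $s/n$ by the overparameterization ratio $d/n$. With an unrestricted spectrum, the error stays constant until $n\asymp d$.

Earlier logarithmic guarantees rely on a margin between masks. With dependent features, shifting every noise variance need not create one. We next assume that margin.

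### 3.3. The Computational Limit

The objective analyzed by Zhou et al. (2022, Eq. 15) is
$$
\mathcal L(\Phi)=(1+\lambda)\min_{\operatorname{supp}\beta\subseteq\Phi}\sum_e\mathcal R^e(\beta)-\lambda\sum_e\min_{\operatorname{supp}\beta\subseteq\Phi}\mathcal R^e(\beta). \tag{2}
$$
Let $K\ge2$ and $\lambda=K^9$. An acyclic model in $\mathcal M$ is *separated* if $\gamma$ has $K$ nonzero entries, each of magnitude at least $K^{-9}$, and
$$
\mathcal L(\Phi)\ge\mathcal L(\Phi_{inv})+K^{-9}\qquad\text{for all }\Phi\ne\Phi_{inv}\text{ with }|\Phi|\le K .
$$
The exponent 9 is only a convenient choice.

An *efficient* learner is a randomized polynomial-time algorithm that reads samples rounded to polynomially many bits. It outputs a mask or a predictor that can be evaluated in polynomial time. We take $\ell$ and $L$ to be efficiently computable functions of $d$.

**Theorem 2.**

*(a) On separated models, minimizing the empirical version of (2) over $|\Phi|\le K$ returns $\Phi_{inv}$ with probability at least $0.99$ once $n\ge K^C\log d$.*

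*(b) Fix $\eta>0$. Suppose that an efficient learner, given*
$$
n=\lfloor c\,n_*(K^{-2})\rfloor
$$
*samples per environment, returns $\Phi_{inv}$ or achieves $\operatorname{Err}(\hat f)\le c$, with probability at least $2/3$, on all separated Gaussian models with $K\le d^\eta$. Then $\mathrm{NP}=\mathrm{RP}$.*

*(c) Under randomized ETH, no such learner exists even for $K\le(\log d)^C$.*

When $\ell=0$, the sample size in (b) is $\lfloor cd\rfloor$. Proposition 1 of Zhou et al. (2022) shows that dense IRM fails in the overparameterized regime. Up to a constant factor, the same threshold applies to every efficient learner, even on models where SparseIRM is statistically successful.

Both lower bounds use one construction. A dense layer of upstream features cancels the visible effect of the noise shifts on the label's neighbors. The shifts can still be detected through correlations with that layer, but estimating those correlations takes many samples.

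## 4. Cross-Fitted Sparse Invariant Risk Minimization

### 4.1. Framework

The natural empirical penalty is biased. For Gaussian data,
$$
\mathbb E\|\hat\Delta a_\beta\|^2=\|\Delta a_\beta\|^2+\frac1n\sum_e\big(\operatorname{tr}\Gamma^e\cdot\mathcal R^e(\beta)+\|\Gamma^ea_\beta\|^2\big).
$$
The bias contains the ordinary risk with a weight of order $d/n$, which favors spurious features. We remove it by cross-fitting, and we downweight directions of large variance.

Split each environment into three equal folds $k=0,1,2$. Let $\hat\Gamma_k^e$, $\hat\Gamma_k$ and $\hat\Delta_k$ be the empirical matrices on fold $k$. Set
$$
W=\begin{cases}\ell^{-1}\big(I+\frac{n}{C_1d}\hat\Gamma_0\big)^{-1},&n<C_1d,\\ \hat\Gamma_0^{-1},&n\ge C_1d,\end{cases}
\qquad
\hat F(\beta)=a_\beta^\top\big(\hat\Gamma_1+\lambda\hat\Delta_1W\hat\Delta_2\big)a_\beta .
$$
Run proximal gradient descent on $\hat F(\beta)+\mu\|\beta\|_1$ within the budget
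$$
\mathcal B=\{\beta:\|\beta\|_1\le\sqrt K,\ \|\beta\|\le1\}.
$$
This objective need not be convex. Call $\hat\beta\in\mathcal B$ *approximately stationary* if
$$
\langle\nabla\hat F(\hat\beta),\hat\beta-\beta\rangle+\mu(\|\hat\beta\|_1-\|\beta\|_1)\le1/\lambda\qquad\text{for all }\beta\in\mathcal B. \tag{3}
$$

### 4.2. Optimality through Theoretical Analysis

**Theorem 3.** *Let $\rho\le c$ and $\mu=C\lambda\rho/\sqrt K$. With probability at least $0.99$, every approximately stationary point satisfies*
$$
\operatorname{Err}(\hat\beta)+\|\hat\beta-\gamma\|^2\lesssim
\begin{cases}\rho^2&\text{on }\mathcal M,\text{ with }\lambda=\rho^{-1},\\ \rho^{2/3}&\text{on }\mathcal M^+,\text{ with }\lambda=\rho^{-2/3}.\end{cases}
$$
*On the same event, proximal gradient descent reaches such a point in $\mathrm{poly}(n,d)$ steps from any start in $\mathcal B$.*

**Corollary 1.** *Let $K\le d/C$ and $\delta\le c$. The least $n$ for which some learner achieves $\operatorname{Err}\le\delta^2$ with probability at least $2/3$ throughout $\mathcal M$ satisfies*
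$$
n\asymp\frac{s}{\delta^2}+\min\Big\{d,\ \frac{\sqrt{s\,dL}}{\ell\delta},\ \Big(\frac{s\,d^2}{\ell^2\delta^2}\Big)^{1/3}\Big\}.
$$
*This order is attained in polynomial time. On separated models, $\Phi_{inv}$ can be recovered in polynomial time from $t+Cn_*(t)$ samples, where $t=K^C\log d$.*

Table 1 follows by taking $(\ell,L)=(0,\infty)$, $(1,\infty)$ and $(1,1)$. At a fixed small error, the same minimax thresholds hold on $\mathcal M^+$.

## 5. Limitations

The data model is linear, although the lower bounds allow arbitrary predictors. These are worst-case bounds, and the hard models use cancellation. Within acyclic models, the statistical bounds can differ by a logarithmic factor. We do not claim that the exponent in $\rho^{2/3}$ is optimal on $\mathcal M^+$.

Assumption 1 excludes labels that are almost determined by the features. In particular, Theorem 3 covers the loading vector $b=\mathbf 1^{d_s}$ of Zhou et al. (2022) only after it is rescaled to bounded norm. The lower bounds remain valid for any larger class.

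## 6. Conclusion

Once features interact, sparsity alone does not reconcile trainability and generalization in IRM. It can make exhaustive search succeed with very few samples, while efficient training still needs about as many samples as features. Good conditioning lowers this requirement to about $d^{2/3}$ or $\sqrt d$, and a cross-fitted sparse objective reaches these limits.

# Supplemental Material

Section A collects basic tools. Section B constructs the hard models. Sections C to F prove Theorems 1 to 3 and Corollary 1.

Throughout, $a=a_\gamma$, and $\iota$ is the coordinate vector of the label. Feature vectors are padded with zeros when necessary.

## A. Basics and Technical Lemmas

We use four standard facts.

**(F1)** Let $\hat\Psi$ be the sample covariance of $n$ i.i.d. centered vectors with covariance $\Psi$. Suppose that each linear functional has sub-Gaussian norm at most a constant times its standard deviation. Then, with probability at least $0.999$,
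$$
\|\hat\Psi-\Psi\|\lesssim\sqrt{\|\Psi\|\operatorname{tr}\Psi/n}+\operatorname{tr}\Psi/n
$$
(Koltchinskii and Lounici, 2017). By independence of the noises, this applies to every linear image of $z$.

**(F2)** Let $\mathcal U$ be the set of $(K+1)$-sparse unit vectors, let $n\ge s$, and let $Y$ be a fixed matrix. With probability at least $0.999$,
$$
\sup_{v,v'\in\mathcal U}|(Yv)^\top(\hat\Gamma^e-\Gamma^e)v'|\lesssim\sqrt{s/n}\ \sup_{v\in\mathcal U}\|Yv\|_\Gamma .
$$
This follows from Bernstein's inequality for products of sub-Gaussian variables, with a union bound over $1/4$-nets for each pair of supports. There are at most $\exp(Cs)$ pairs of net points.

**(F3)** Let $O$ be a Haar orthogonal $m\times m$ matrix with $m\asymp d$. Let $\Pi$ project onto its first $r\ge Cs$ columns. With probability at least $0.99$, we have $\max|O_{ij}|\lesssim\sqrt{\log d/d}$ and
$$
\tfrac12\|v\|^2\le(m/r)\|\Pi v\|^2\le2\|v\|^2\qquad\text{for all }K'\text{-sparse }v .
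$$
Both follow from concentration on the sphere; see Baraniuk et al. (2008) for the second.

**(F4)** Let $V=GG^\top$, where $G$ is an $N\times r$ standard Gaussian matrix and $r\ge16N$. Its density is proportional to $(\det V)^{(r-N-1)/2}\exp(-\operatorname{tr}V/2)$, and $1/(v^\top V^{-1}v)\sim\chi^2_{r-N+1}$ for each unit vector $v$ (Muirhead, 1982). Moreover, $V\succeq(r/4)I$ with probability at least $1-\exp(-r/32)$ (Davidson and Szarek, 2001).

**Lemma 1.** *For $h\in\mathbb R^d$, put $H(h)=\|\Gamma^{-1/2}\Delta h\|$. On $\mathcal M^+$, we have $\Delta a=0$ and $|a^\top\Gamma h|\lesssim H(h)$. On $\mathcal M$, we also have $\|h\|_\Gamma\lesssim H(h)$.*

*Proof.* Write $\Gamma^e=A\Omega^eA^\top$, where $\Omega^e$ is the diagonal noise covariance and
$$
A^{-1}=\begin{pmatrix}I-B&-b\\-\gamma^\top&1\end{pmatrix}.
$$
Since $A^\top a=\iota$ and the label noise is unchanged, $\Delta a=0$.

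Let $\Omega=\Omega^1+\Omega^2$ and $\bar h=A^\top h$. Then
$$
\|h\|_\Gamma^2=\sum_j\Omega_j\bar h_j^2,\qquad a^\top\Gamma h=\Omega_y\bar h_y, \tag{4}
$$
and
$$
H(h)^2=\sum_j\frac{(\Omega_j^1-\Omega_j^2)^2}{\Omega_j}\bar h_j^2\ge\kappa^{-2}\sum_{j\text{ shifted}}\Omega_j\bar h_j^2 . \tag{5}
$$
The identity $h_y=0$ gives $\bar h_y=\sum_{j\le d}b_j\bar h_j$. Assumption 1 gives
$$
\sum_{j\le d}b_j^2/\Omega_j\le(\Gamma^{-1})_{yy}\le\kappa,\qquad \Omega_y=a^\top\Gamma a\le4\kappa. \tag{6}
$$
By Cauchy–Schwarz,
$$
\Omega_y\bar h_y^2\le4\kappa^2\sum_{j:\,b_j\ne0}\Omega_j\bar h_j^2 . \tag{7}
$$
Both inequalities follow from (4)–(7). ∎

**Lemma 2 (Shifting a Wishart matrix).** *Let $V$ be as in (F4). Let $U$ be a fixed symmetric matrix with $\omega:=\|U\|_*/\sqrt r\le\sqrt r/8$. For every $t>0$ and every measurable function $\psi$ with values in $[0,1]$,*
$$
\mathbb E\psi(V+U)\le\exp(t)\,\mathbb E\psi(V)+\frac{\omega+8\omega^2}{t}+\exp(-r/32).
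$$

*Proof.* Let $\varphi$ be the density of $V$, and put $k=(r-N-1)/2$. When $V\succeq(r/4)I$, the matrix $\tilde U=V^{-1/2}UV^{-1/2}$ has norm at most $1/2$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$
\log\frac{\varphi(V)}{\varphi(V+U)}\le Z+k\|\tilde U\|_F^2\le Z+8\omega^2,
\qquad Z=\operatorname{tr}\big(U(\tfrac12I-kV^{-1})\big).
$$
For a unit vector $v$, (F4) shows that $k\,v^\top V^{-1}v$ has mean $1/2$ and variance $1/(2(r-N-3))\le1/r$. Diagonalizing $U$ therefore gives $\mathbb E|Z|\le\omega$.

By Markov's inequality, the event $\{\varphi(V)\le\exp(t)\varphi(V+U)\}$ fails with probability at most $(\omega+8\omega^2)/t+\exp(-r/32)$. This event contributes at most
$$
\exp(t)\int\psi(V+U)\varphi(V+U)\,dV=\exp(t)\,\mathbb E\psi(V)
$$
to $\mathbb E\psi(V+U)$. ∎

## B. The Hard Models

Assume $s\le n\le d/C$. In Sections B to D, replace $\ell$ by $\max\{\ell,1/d\}$. This only shrinks the model class, and it leaves the bounds of Theorem 1 unchanged.

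The features consist of $u\in\mathbb R^p$, with $p\le d/4$, and a *background* $w\in\mathbb R^m$, with $m=d-p$. Call $z_c=(u,y)$ the *core*. The inputs to the construction are a $K$-sparse vector $\gamma\in\mathbb R^p$ with $\|\gamma\|\le1$, and matrices
$$
\Sigma=\begin{pmatrix}I_p&\theta\\\theta^\top&1\end{pmatrix}\ \text{ with }\|\theta\|\le\tfrac12,\qquad 0\preceq Q\preceq\tfrac14I\ \text{ with }Qa=0 .
$$

Put $\sigma^2=a^\top\Sigma a$ and $\bar a=\Sigma^{1/2}a/\sigma$. Choose $T=\Sigma^{1/2}R$, where $R$ is orthogonal and $R\iota=\bar a$. Equivalently, $TT^\top=\Sigma$ and the label row of $T^{-1}$ is $a^\top/\sigma$.

If $\gamma=\theta\circ\mathbf 1_S$, then $a^\top z_c$ is the residual of $y$ on $u_S$ under $\Sigma$. In that case we take $T$ to be the Cholesky factor in the order $(S,y,\text{rest})$.

Let
$$
P=I-\iota\iota^\top,\qquad M=\tfrac14P+T^{-1}QT^{-\top},\qquad D_1=1,\quad D_2=2 .
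$$
Note that $M\succeq0$ and $M\iota=0$. For a large constant $C_2$, set $r=\lceil\max\{C_2n,\,d/(4L)\}\rceil$. Then
$$
r+p+1\le m,\qquad m/r\le4L,\qquad r\lesssim d/L_n .
$$

Draw one Haar matrix $O$. Each sample from environment $e$ uses independent standard Gaussian vectors $g_1\in\mathbb R^r$, $g_2,g_4\in\mathbb R^{p+1}$ and $g_3\in\mathbb R^{m-r-p-1}$:
$$
\begin{aligned}
w&=\sqrt{D_e}\;O\big(\sqrt{m/r}\,g_1,\ \sqrt\ell\,g_2,\ \sqrt\ell\,g_3\big),\\
z_c&=T\big(\sqrt{D_e}\,M^{1/2}g_2+(I-D_eP/4)^{1/2}g_4\big).
\end{aligned} \tag{8}
$$
Call $O$ *good* if the conclusions of (F3) hold.

**Lemma 3.**

*(i) The core has covariance $\Sigma+D_eQ$.*

*(ii) For good $O$, (8) is a model in $\mathcal M$ with coefficient vector $\gamma$. It is acyclic if $\gamma=\theta\circ\mathbf 1_S$.*

*(iii) Take $N\le3n$ samples with fixed environment labels. Stack the vectors $g_i$ as the rows of $G_i$, and put $V=G_1G_1^\top$. With $O$ random, the data can be generated from the core samples and*
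$$
\mathsf G=(m/r)V+\ell\,G_2G_2^\top+\ell\,G_3G_3^\top \tag{9}
$$
*by a randomized map that does not depend on $\gamma$, $T$ or $Q$.*

*Proof.* Part (i) follows from $T(D_eM+I-D_eP/4)T^\top=\Sigma+D_eQ$.

For (ii), the covariance of $w$ is $D_e\Sigma_w$, where $\Sigma_w=(m/r)\Pi+\ell(I-\Pi)$. The Cholesky factorization of $\Sigma_w$ gives acyclic equations for $w$, whose noise variances double between environments.

Let $O_2$ consist of the columns of $O$ that multiply $g_2$. The core satisfies
$$
T^{-1}z_c-\ell^{-1/2}M^{1/2}O_2^\top w=(I-D_eP/4)^{1/2}g_4 .
$$
The coefficients on the left do not depend on $e$. The label row reads $y=\gamma^\top u+\sigma(g_4)_y$. Every other row has noise variance $3/4$ in the first environment and $1/2$ in the second. Hence (1) holds and every feature is shifted. When $T$ is triangular, rescaling the rows gives an acyclic system.

It remains to check the spectrum. Let $\nu_0=\operatorname{Var}(v_1^\top w+v_2^\top z_c)$. The contribution of $g_4$ gives $\nu_0\ge\|v_2\|^2/4$, and in particular $\mathcal R^e\ge1/4$. Since $\operatorname{Cov}(z_c)\preceq2I$,
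$$
v_1^\top\Sigma_wv_1\le2\nu_0+4\|v_2\|^2\le18\nu_0 .
$$
Therefore
$$
\tfrac1{22}\operatorname{diag}(\Sigma_w,I)\preceq\Gamma^e\preceq4\operatorname{diag}(\Sigma_w,I).
$$
The eigenvalues of $\Sigma_w$ lie in $[\ell,4L]$. For good $O$, its $K'$-sparse eigenvalues lie in $[1/2,3]$. Both assumptions follow.

For (iii), divide each background sample by $\sqrt{D_e}$. The resulting matrix is $ZO^\top$, where $ZZ^\top=\mathsf G$, and $O$ is independent of $Z$ and the core samples. We can write $Z=[\mathsf G^{1/2},0]R'$ with $R'$ orthogonal. By Haar invariance, the conditional law of $ZO^\top$ is that of $[\mathsf G^{1/2},0]O^\top$. ∎

We will also use the following consequence of $r\lesssim d/L_n$:
$$
\frac{\ell\sqrt r\,N}{m}\lesssim\frac{\ell n}{\sqrt{dL_n}}=\frac{\sqrt K}{\rho_0}. \tag{10}
$$

## C. Proof of Theorem 1

**Step 1: A packing.** Take an integer $q$ with $10^8\le q\le d/(4K)$, and divide $p=qK$ coordinates into $K$ blocks of size $q$. Consider sets containing one coordinate from each block.

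At most $2^Kq^{K/2}$ such sets differ from a given one in at most $K/2$ blocks. Greedy selection gives a family $\mathcal C$ of at least $q^{K/4}$ sets, any two of which differ in more than $K/2$ blocks. For a small constant $c_1$, put
$$
\delta^2=c_1\min\{1,\rho_0^2\log q\},\qquad \gamma_S=\frac{\delta}{\sqrt K}\mathbf 1_S\quad(S\in\mathcal C).
$$
These vectors have norm $\delta$ and pairwise distance at least $\delta$.

Apply Section B with $Q=0$ and one of the following choices.

- For the first claim, take $\theta=0$ and $q=\lfloor d/(4K)\rfloor$.
- For the acyclic claim, take $\theta=(\delta/\sqrt K)\mathbf 1_p$ and $q=\max\{10^8,\lfloor1/\rho_0\rfloor\}$. Here $q\le d/(4K)$, because $1/\rho_0\le n/\sqrt{Kd}$. Also $\|\theta\|^2=q\delta^2\le1/4$ for small $c_1$.

In each case, $\delta^2$ has the order claimed in the theorem, and $\Sigma$ does not depend on $S$.

Draw $S$ uniformly from $\mathcal C$ and draw $O$ at random. Give a decoder the $2n$ training samples and $n$ further samples from environment 1, so that $N=3n$.

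**Step 2: The set $S$ enters only through a Wishart shift.** In one sample, $\Sigma^{-1/2}z_c$ and $Rg_2$ are jointly Gaussian. Each has identity covariance, and their cross-covariance is $(\sqrt{D_e}/2)(I-\bar a\bar a^\top)$.

We can generate this pair in another way. Draw standard Gaussian vectors $(\Sigma^{-1/2}z_c,\chi)$ with cross-covariance $(\sqrt{D_e}/2)I$, and an independent scalar $\chi_0\sim N(0,1)$. Then set
$$
Rg_2=(I-\bar a\bar a^\top)\chi+\chi_0\bar a .
$$
Stacking $\chi$ and $\chi_0$ into $X$ and $X_0$ gives
$$
G_2G_2^\top=XX^\top-(X\bar a)(X\bar a)^\top+X_0X_0^\top .
$$

Let $\mathcal Z$ consist of the core samples, $X$, $X_0$ and $G_3$. Its law does not depend on $S$, and it is independent of $V$. Put $\bar a_0=\Sigma^{1/2}\iota$, a unit vector, and define
$$
U_S=\frac{\ell r}{m}\Big[(X\bar a_0)(X\bar a_0)^\top-(X\bar a)(X\bar a)^\top\Big].
$$
By (9), $\mathsf G$ is a fixed function of $(\mathcal Z,V+U_S)$. By Lemma 3(iii), any decoder can be simulated from this pair.

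We have $\|\bar a-\bar a_0\|\le2\|\Sigma^{1/2}(a-\iota)\|=2\delta$. For any vectors $v,v'$, we also have $\|vv^\top-v'v'^\top\|_*\le\|v-v'\|(\|v\|+\|v'\|)$. Since $X$ is standard Gaussian, (10) shows that $\omega_S=\|U_S\|_*/\sqrt r$ satisfies
$$
\mathbb E\,\omega_S\le\frac{4\ell\sqrt r\,N\delta}{m}\lesssim\sqrt{c_1K\log q}.
$$

**Step 3: Decoding fails.** Set $t=(K/8)\log q$. Then $\log10\le t\le r$ and $|\mathcal C|\ge\exp(2t)$. For small $c_1$, Markov's inequality gives, with probability at least $0.9$,
$$
\omega_S\le\sqrt r/8\qquad\text{and}\qquad(\omega_S+8\omega_S^2)/t\le0.1 .
$$

Let $\psi_S(\mathcal Z,\cdot)$ be the probability that the simulated decoder outputs $S$. Set it to zero when the reconstructed matrix $\mathsf G$ is not positive semidefinite. Then $\sum_S\psi_S\le1$.

Apply Lemma 2 conditionally on $\mathcal Z$ and average over $S$. The success probability is at most
$$
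\exp(t)/|\mathcal C|+0.1+0.1+\exp(-r/32)\le0.4 . \tag{11}
$$

**Step 4: An accurate predictor would decode.** Suppose that $\operatorname{Err}(\hat f)<c_2\delta^2$ with probability greater than $1/2$ for every $S$ and every good $O$. Use the further samples to select the function $\gamma_{S'}^\top u$ closest to $\hat f$ in empirical mean square.

Since $u\sim N(0,I)$, the empirical squared distance between the functions indexed by $S$ and $S'$ has law $\|\gamma_S-\gamma_{S'}\|^2\chi_n^2/n$. We have $\Pr(\chi_n^2\le c_3n)\le(3c_3)^{n/2}$ and $|\mathcal C|\le\exp(s)\le\exp(n)$. For small $c_3$, all these squared distances from $S$ therefore exceed $c_3\delta^2$ with probability at least $0.99$.

By Markov's inequality, the empirical squared error of $\hat f$ is at most $100\operatorname{Err}(\hat f)$ with probability at least $0.99$. If $c_2\le c_3/400$, decoding succeeds with probability at least $0.99/2-0.02>0.4$. This contradicts (11). ∎

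## D. Proof of Theorem 2

We first record a stability property. Suppose that the covariance blocks on $\Phi\cup\{y\}$ change by factors within $1\pm\tau$ in the semidefinite order. Every minimum in (2) then changes by a factor within $1\pm\tau$. Hence
$$
\mathcal L(\Phi)\text{ changes by }O(\lambda\tau). \tag{12}
$$
By (F2) and Assumption 1, this applies to all empirical blocks at once, with $\tau\lesssim\sqrt{s/n}$. Part (a) follows.

**Step 1: Unique exact cover.** Valiant and Vazirani (1986) give a randomized polynomial-time map from formulas to circuits with the following properties. Unsatisfiable formulas give unsatisfiable circuits. Satisfiable formulas give uniquely satisfiable circuits with inverse-polynomial probability. It therefore suffices to find the satisfying assignment when it is unique, since any candidate can be checked.

Use NAND gates. For a gate with inputs $i,i'$ and output $o$, introduce four Boolean variables $t_{00},t_{01},t_{10},t_{11}$ and the equations
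$$
t_{00}+t_{01}+t_{10}+t_{11}=1,\qquad t_{00}+t_{01}+i=1,\qquad t_{00}+t_{10}+i'=1,\qquad t_{11}+o=1 .
$$
Require the circuit output to equal 1. Let $K$ be the number of variables, padding with variables fixed to 1 so that $K$ is large. Finally, give each variable a complement and a *pair equation* saying that the two sum to 1.

We obtain a system $E\mathbf 1_S=\mathbf 1$, where $E\in\{0,1\}^{J\times p}$, $p=2K$ and $J\le3K$. Its solutions correspond bijectively to satisfying assignments, and each has $|S|=K$. Assume from now on that $S$ is unique.

**Step 2: Encoding the system.** Fix one pair. We will determine which of its members lies in $S$. Give its pair equation weight $\pi_k=1/16$, and give every other equation weight $\pi_k=\pi:=1/(8Jp)$. Define
$$
\theta_j=\Big(\sum_kE_{kj}\pi_k\Big)^{1/2},\qquad Y=\big[E\operatorname{diag}(\theta)^{-1},\ \mathbf 1\big],\qquad Q=\frac{Y^\top Y}{4\|Y\|_F^2}.
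$$
Then $\|\theta\|^2\le1/4$, every $\theta_j$ is at least $1/(7K)$, and $\theta_j\ge1/4$ on the chosen pair. Also $\|Y\|_F^2\lesssim K^4$.

For $\gamma=\theta\circ\mathbf 1_S$, we have $Ya=\mathbf 1-E\mathbf 1_S=0$. Take $d\ge K^{30}$. The sample size in (b) then satisfies $Cs\le n\le d/C$, because $\sqrt d/K\le n_*(K^{-2})\le d$. For good $O$, Lemma 3 gives an acyclic model in $\mathcal M$ with $\Phi_{inv}=S$.

**Step 3: The model is separated.** First consider masks inside the core, and write $\Sigma^e=\Sigma+D_eQ$. Since $(\Sigma^ea)_S=0$ and $Qa=0$,
$$
\mathcal L(S)=2\Big(1-\sum_k\pi_k\Big).
$$

Suppose that $\Phi\ne S$ and $E\mathbf 1_\Phi\le\mathbf 1$ entrywise. Some equation is then uncovered, so $\|\theta_\Phi\|^2\le\sum_k\pi_k-\pi$. Using $Q\succeq0$ and the nonnegativity of the penalty,
$$
\mathcal L(\Phi)\ge2(1-\|\theta_\Phi\|^2)\ge\mathcal L(S)+2\pi .
$$

Otherwise, some equation contains two members of $\Phi$. Let $j$ be one of them, and put $a'=(-\theta\circ\mathbf 1_\Phi,1)$. Then
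$$
(Qa')_j=\frac1{4\|Y\|_F^2\theta_j}\sum_kE_{kj}\big(1-(E\mathbf 1_\Phi)_k\big)\le-cK^{-4},
$$
because every summand is nonpositive and one is at most $-1$.

Let $\beta$ be the pooled least-squares solution on $\Phi$, and put $\zeta_e=(\Sigma^ea_\beta)_\Phi$. We have
$$
(Qa_\beta)_\Phi=\zeta_2-\zeta_1,\qquad\theta_\Phi-\beta_\Phi=2\zeta_1-\zeta_2 .
$$
It follows that $\|(Qa')_\Phi\|\le\|\zeta_2-\zeta_1\|+\|2\zeta_1-\zeta_2\|/4$, and hence $\|\zeta_1\|^2+\|\zeta_2\|^2\gtrsim K^{-8}$.

Since $\Sigma^e\preceq2I$, the excess risk of $\beta$ over the best predictor on $\Phi$ in environment $e$ is at least $\|\zeta_e\|^2/2$. Therefore $\mathcal L(\Phi)\ge c\lambda K^{-8}\ge3$ for large $K$. Every core mask other than $S$ thus loses by at least $2\pi\gtrsim K^{-2}$.

Now allow background features. If they were independent of the core, adding them would not change $\mathcal L$. A mask $\Phi\ne S$ of size at most $K$ has a core part different from $S$, so the same margin would hold.

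The actual cross-covariance is $D_e\sqrt\ell\,O_2M^{1/2}T^\top$, where $\|M^{1/2}T^\top\|\le1$. For good $O$, any $K$ of its rows form a matrix of norm $O(K\sqrt{\log d/d})=O(K^{-13})$. By (12), each objective value changes by $O(K^{-4})$. The model is separated.

**Step 4: Simulating the data without $S$.** Define *reference data* by replacing $g_2$, in the formula for $w$ only, by an independent copy $g_2'$. The core then has law $N(0,\Sigma+D_eQ)$ and is independent of the background.

These data can be sampled from $E$ and the chosen pair, without knowing $S$. Gaussian variables, matrix square roots and Haar matrices can be approximated to exponential accuracy in polynomial time. The rounded data can therefore be sampled to within total variation $0.01$.

Again use $N=3n$ samples. The map of Lemma 3(iii) also generates the reference data, with $G_2'$ in place of $G_2$ in (9). Passing from reference data to true data replaces $V$ by $V+U$, where
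$$
U=\frac{\ell r}{m}\big(G_2G_2^\top-G_2'G_2'^\top\big).
$$
The matrix $V$ is independent of $G_2$, $G_2'$, $G_3$ and the core. By (10),
$$
\mathbb E\,\frac{\|U\|_*}{\sqrt r}\le\frac{2\ell\sqrt r\,N(p+1)}{m}\lesssim\frac{K\ell n}{\sqrt{dL_n}} .
$$
For $n\le c\,n_*(K^{-2})$, this is as small as we wish. If $\ell$ was raised to $1/d$, it is at most $K/\sqrt d$, which is also small. Markov's inequality and Lemma 2 with $t=0.01$ give, for every event $\mathcal A$,
$$
\Pr{}_{\rm true}(\mathcal A)\le\exp(0.01)\Pr{}_{\rm ref}(\mathcal A)+0.02 . \tag{13}
$$

**Step 5: Recovering the assignment.** Run the learner on $2n$ of the samples. If it returns a mask, read off the chosen pair. If it returns a predictor, regress $\hat f(x)$ on $u$ using the other $n$ samples, and call the coefficient vector $\tilde\gamma$.

Under the true law, the sample covariance of $u$ is at least $I/4$ with probability at least $0.99$. By Markov's inequality,
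$$
\|\tilde\gamma-\gamma\|^2\le400\operatorname{Err}(\hat f)
$$
except with total probability $0.02$. When $\operatorname{Err}(\hat f)\le c$, thresholding $\tilde\gamma$ at $1/8$ identifies the correct member of the pair.

This procedure succeeds with probability at least $0.64$ on true data. By (13), it succeeds with probability at least $0.6$ on the simulated data. Independent repetitions and majority votes, for each of the $K$ pairs, recover $S$ in time $\mathrm{poly}(d)$.

For (b), take $d=\lceil K^{\max\{30,1/\eta\}}\rceil$. This puts SAT in RP.

For (c), a 3-CNF formula with $v$ variables gives $K\le v^{C/2}$ for an absolute constant $C$. Take $d=2^{\lceil2\sqrt v\rceil}$. For large $v$, we have $d\ge K^{30}$ and $K\le(\log d)^C$. The formula is decided in randomized time $2^{O(\sqrt v)}$. This contradicts randomized ETH, which rules out time $2^{o(v)}$. ∎

## E. Proof of Theorem 3

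Since $s/n\lesssim\rho^2\le c^2$, we have $n\ge Cs$. We use (F1) and (F2) ten times in total, conditioning on earlier folds where needed.

**Step 1: The weight matrix.** Put $\tau=C_1d/n$ if $n<C_1d$, and $\tau=0$ otherwise. In each environment, the covariance of $(\Gamma+\tau I)^{-1/2}z$ has norm at most 1 and trace at most $2\kappa n/C_1$. For large $C_1$, (F1) gives
$$
\tfrac12(\Gamma+\tau I)\preceq\hat\Gamma_0+\tau I\preceq\tfrac32(\Gamma+\tau I).
$$

Let $\Psi=W^{1/2}\Gamma W^{1/2}$. If $n\ge C_1d$, then $\|\Psi\|\le2$ and $\operatorname{tr}\Psi\le2(d+1)$. If $n<C_1d$, then $\|\Psi\|\lesssim L_n/\ell$ and $\operatorname{tr}\Psi\lesssim d/\ell$. In the latter case we also have $\ell(I+\Gamma/\tau)\preceq(\kappa+1)\Gamma$. In both cases,
$$
W\succeq c\,\Gamma^{-1},\qquad\|\Psi\|\Big(\|\Psi\|+\frac{\operatorname{tr}\Psi}n\Big)\lesssim\frac{n\rho^2}s . \tag{14}
$$

**Step 2: Uniform deviation.** For $v\in\mathcal U$, (F2) gives $v^\top\hat\Gamma_1^ev\lesssim1$. By (F1) and (14),
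$$
\|W\hat\Gamma_1^ev\|_\Gamma^2\le\|\Psi\|\cdot\|W^{1/2}\hat\Gamma_1^eW^{1/2}\|\cdot v^\top\hat\Gamma_1^ev\lesssim\frac{n\rho^2}s .
$$
The same bound holds with $\Gamma^e$ in place of $\hat\Gamma_1^e$. Now decompose
$$
\hat\Delta_1W\hat\Delta_2-\Delta W\Delta=\hat\Delta_1W(\hat\Delta_2-\Delta)+(\hat\Delta_1-\Delta)W\Delta .
$$
Apply (F2) to fold 2 with $Y=W\hat\Delta_1$, and to fold 1 with $Y=W\Delta$. The bilinear form of this difference is then $O(\rho)$ on $\mathcal U\times\mathcal U$.

Sorting the coordinates of any vector $v$ splits it into $K$-sparse blocks whose norms sum to at most $\mathsf N(v):=\|v\|+\|v\|_1/\sqrt K$. Since $\lambda\ge1$, the matrix
$$
\Xi=\hat\Gamma_1-\Gamma+\lambda(\hat\Delta_1W\hat\Delta_2-\Delta W\Delta)
$$
satisfies $|v^\top\Xi v'|\lesssim\lambda\rho\,\mathsf N(v)\mathsf N(v')$ for all $v,v'$.

Let $F(\beta)=a_\beta^\top(\Gamma+\lambda\Delta W\Delta)a_\beta$. On $\mathcal B$ we have $\mathsf N(a_\beta)\le4$. Thus, with $\nu=C\lambda\rho$,
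$$
|\langle\nabla\hat F(\beta)-\nabla F(\beta),h\rangle|\le\nu\,\mathsf N(h)\qquad(\beta\in\mathcal B,\ h\in\mathbb R^d). \tag{15}
$$
Choose $\mu=2\nu/\sqrt K$.

**Step 3: Stationary points.** Put $h=\hat\beta-\gamma$. By Lemma 1 and (14),
$$
\begin{aligned}
\langle\nabla F(\hat\beta),h\rangle
&=2\|h\|_\Gamma^2-2a^\top\Gamma h+2\lambda h^\top\Delta W\Delta h\\
&\ge2\|h\|_\Gamma^2+c\lambda H(h)^2-C/\lambda .
\end{aligned} \tag{16}
$$

Take $\beta=\gamma$ in (3). Using (15) and $\|\gamma\|_1-\|\hat\beta\|_1\le2\sqrt K\|h\|-\|h\|_1$, we obtain
$$
\langle\nabla F(\hat\beta),h\rangle\le1/\lambda+\nu\big(5\|h\|-\|h\|_1/\sqrt K\big). \tag{17}
$$

Split $h$ into blocks $h_0,h_1,\dots$ of size $K'$, in decreasing order of magnitude. Then $\sum_{i\ge1}\|h_i\|\le\|h\|_1/\sqrt{K'}$. Assumption 1 gives $\|h_0\|\le\sqrt\kappa\|h\|_\Gamma+\kappa\sum_{i\ge1}\|h_i\|$. Hence
$$
\|h\|\le\sqrt\kappa\,\|h\|_\Gamma+\frac{\|h\|_1}{6\sqrt K}.
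$$
Combining this with (16) and (17) yields
$$
\|h\|_\Gamma^2+\lambda H(h)^2+\lambda\rho\|h\|\lesssim\frac1\lambda+\lambda\rho\|h\|_\Gamma .
$$

On $\mathcal M^+$, the choice $\lambda=\rho^{-2/3}$ gives $\|h\|_\Gamma+\|h\|\lesssim\rho^{1/3}$. On $\mathcal M$, Lemma 1 gives $H(h)\gtrsim\|h\|_\Gamma$, so $\lambda=1/\rho$ gives $\|h\|_\Gamma+\|h\|\lesssim\rho$. Finally, $\operatorname{Err}(\hat\beta)=\|h\|_\Gamma^2$.

**Step 4: Running time.** Let $\Lambda=2\|\hat\Gamma_1+\lambda\hat\Delta_1W\hat\Delta_2\|+\mu\sqrt K$. This is polynomial in $n$ and $d$, by Step 2 and the bounds $\lambda\lesssim\sqrt n$ and $\|\Delta W\Delta\|\lesssim\|\Psi\|\|\Gamma\|$. Iterate the convex update
$$
\beta_{k+1}=\arg\min_{\beta\in\mathcal B}\ \langle\nabla\hat F(\beta_k),\beta\rangle+\frac\Lambda2\|\beta-\beta_k\|^2+\mu\|\beta\|_1 .
$$
Each step lowers the objective by at least $(\Lambda/2)\|\beta_{k+1}-\beta_k\|^2$, and the objective has range $O(\Lambda)$ on $\mathcal B$. By optimality of the update, the left side of (3) at $\beta_{k+1}$ is at most $4\Lambda\|\beta_{k+1}-\beta_k\|$. Thus (3) holds within $O(1+\Lambda^2\lambda^2)$ steps. ∎

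## F. Proof of Corollary 1

If $n\ge C(s/\delta^2+n_*(s/\delta^2))$, then $\rho\le c\delta$, and Theorem 3 gives the upper bound. On separated models, take $\delta$ to be a small multiple of $K^{-9}$ and keep the $K$ entries of $\hat\beta$ largest in magnitude. This recovers $\Phi_{inv}$.

For the lower bound $s/\delta^2$, take $B=0$, $b=0$, $x\sim N(0,D_eI)$ and $\epsilon\sim N(0,1)$. Use the packing of Section C with $q=\lfloor d/(4K)\rfloor$ and vectors of norm $2\delta$. Its log-cardinality has order $s$, and the pairwise Kullback–Leibler divergences of the samples are $O(n\delta^2)$. Error at most $\delta^2$ identifies the packing element, so Fano's inequality gives $n\gtrsim s/\delta^2$.

For the other term, let $n'=\lfloor c\,n_*(s/\delta^2)\rfloor$. If $n'<s$, this term is dominated by $s/\delta^2$. Otherwise Theorem 1 applies at $n'$, where $\rho\ge\delta/c$. It rules out error $\delta^2$ with $n'$ samples, and hence with fewer. ∎
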